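# Recovering a generic linear programming problem from its short steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

From a central point, the primal short step algorithm multiplies the penalty parameter by $1+\beta/\delta$, where $\delta$ is the proximity of that point to the analytic center. We ask how much of the problem these numbers record. For a generic problem, defined by three conditions that hold for almost all data, they record all of it. Any problem with no more variables and the same proximities at infinitely many parameter values is the same problem, up to a permutation and a scaling of the variables. One run of the algorithm with exact centering therefore identifies a generic problem. Among problems with $m$ equations and $n$ variables, $m(n-m)+1$ proximities are enough, for almost every choice of the parameter values. Ordinary nondegeneracy cannot replace genericity: we exhibit a triangle and a quadrilateral that give the same steps.

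## 1 Introduction

The complexity theory of interior point methods goes from the data of a problem to the steps that an algorithm takes on it. In this paper we go the other way, and ask whether the data can be recovered from the lengths of the steps.

For the primal-dual short step method they cannot. From a central point it multiplies the penalty parameter $\alpha$ by $1+\beta/\sqrt n$, where $\beta$ is a fixed proximity bound, whatever the problem. Gonzaga and Cardia [6] observed that the primal method behaves differently. Its step is governed by the proximity $\delta(x)$ to the analytic center, which also governs the growth of the barrier function along the central path. From the central point $x(\alpha)$ the factor is $1+\beta/\delta(x(\alpha))$. The parameters printed by the method thus tabulate one scalar function,
$$\phi(\alpha)=\delta(x(\alpha)),$$
which we call the *profile* of the problem. In the words of Kac [7], can one hear the shape of a linear program in its profile?

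We know of no earlier work on this question. The closest results describe the algebraic curve that contains the central path, introduced by Bayer and Lagarias [1]. De Loera, Sturmfels and Vinzant [3] found its equations, degree and arithmetic genus for generic right hand sides and costs, using work of Proudfoot and Speyer [8]. They also showed that it passes through all the basic solutions. In those papers the curve comes with its coordinates. Here neither the coordinates nor their number are given, and they must be rebuilt from a scalar function. A result of the same spirit is the theorem of Dolgachev and Kapranov [4], which recovers most hyperplane arrangements from an associated vector bundle.

Our results are the following:

- A generic problem is determined by its profile among all problems with no more variables. The competing problem may be degenerate and may have any number of equations (Theorem 4.1).
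- In the same sense, a generic problem is determined by one run of the short step algorithm with exact centering. It is also determined by a sequence of runs of the usual algorithm with $\beta\to0$ (Theorem 5.1).
- Among problems of the same size, a generic problem is determined by $m(n-m)+1$ values of its profile, taken at almost any points. Fewer than $m(n-m)$ values are in general not enough (Theorem 5.2).
- There are two nondegenerate problems of the same size, with the same profile, whose feasible sets are a triangle and a quadrilateral (Section 6).

We follow the notation of [6]: $e$ is the vector of ones, $X=\operatorname{diag}(x)$, and $P_A$ is the orthogonal projection onto the null space $\mathcal N(A)$. A prime always marks an object that belongs to a second problem. We use without proof the basic facts on compact Riemann surfaces and their function fields [5], and on the dimension of semialgebraic sets [2].

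## 2 Definitions and known properties

We study problems
$$(P)\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $m<n$. *Every problem in this paper is assumed to have primal and dual interior points.* The feasible set need not be bounded. We write
$$E=\{x;\ Ax=b\},\qquad d=n-m,\qquad t=c^Tx .$$
We regard $t$ as an affine function on $E$, to which a constant may be added.

**Central points.** Let $p(x)=-\sum_i\ln x_i$. For $\alpha>0$, the central point $x(\alpha)$ minimizes $\alpha t+p$ over the positive points of $E$. It is the unique such point that satisfies
$$\sum_{i=1}^n\frac{h_i}{x_i}=\alpha\,c^Th\qquad\text{for all } h\in\mathcal N(A).\tag{1}$$
The map $\alpha\mapsto x(\alpha)$ is real analytic and semialgebraic.

**The profile.** The proximity measures of [6] are $\delta(x,\alpha)=\|P_{AX}(\alpha Xc-e)\|$ and $\delta(x)=\|P_{AX}e\|$. At $x=x(\alpha)$, equation (1) says that $P_{AX}e=\alpha P_{AX}Xc$. Hence
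$$\delta(x(\alpha),\alpha^+)=\left|\alpha^+/\alpha-1\right|\phi(\alpha).\tag{2}$$
Along the central path we have
$$\frac{\mathrm dp}{\mathrm d\alpha}=\frac{\phi(\alpha)^2}{\alpha},\qquad \frac{\mathrm dt}{\mathrm d\alpha}=-\frac{\phi(\alpha)^2}{\alpha^2}.\tag{3}$$
The first formula is in [6, Lemma 3.8], and the second follows from it by (1) with $h=\mathrm dx/\mathrm d\alpha$. So the profile carries the same information as the variation of the barrier function, or of the cost.

**Lemma 2.1** *If the profiles of two problems agree at infinitely many points, then they agree everywhere. In that case $c^Tx(\alpha)-c'^Tx'(\alpha)$ and $\prod_i x_i(\alpha)/\prod_i x'_i(\alpha)$ are constant.*

*Proof.* The function $\phi^2-\phi'^2$ is semialgebraic, so its zero set contains an interval if it is infinite. Being analytic, the function then vanishes identically. The rest follows from (3). □

**Equivalent problems.** Two problems are *equivalent* if there is a matrix $T$, the product of a permutation matrix and a positive diagonal matrix, such that $T(E)=E'$ and $c'^TTx-c^Tx$ is constant on $E$. Then $x'(\alpha)=Tx(\alpha)$ and the profiles are equal. So a profile can determine a problem at most up to equivalence.

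**Generic problems.** From now on we allow complex points in $E$ and $\mathcal N(A)$. Choose real affine coordinates $w$ on $E$, and let $g_0,g_1,\dots,g_n\in\mathbb R^d$ be the gradients of $t,x_1,\dots,x_n$. Then (1) reads
$$\alpha g_0-\sum_{i=1}^n\frac{g_i}{x_i}=0.\tag{4}$$
Let $Z$ be the set of complex solutions $(w,\alpha)$ of (4) with all $x_i\ne0$. The Jacobian matrix of (4) is $[\,H\ \ g_0\,]$, where $H=\sum_{i=1}^n g_ig_i^T/x_i^2$.

We call $(P)$ *generic* if $m\ge1$ and the following conditions hold.

- **(G1)** Any $d$ of the vectors $g_0,\dots,g_n$ are linearly independent, and no $d+1$ of the functions $x_i$ have a common zero in $E$.

Under (G1), each set $I$ of $d$ indices defines a basic solution $v_I\in E$, not necessarily feasible, at which exactly the variables in $I$ vanish. We call the $v_I$ *vertices*, and write $t_I=t(v_I)$. On $E$ we have $t=t_I+\sum_{i\in I}\lambda_ix_i$, and all the reduced costs $\lambda_i$ are nonzero.

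- **(G2)** The $\binom nd$ numbers $t_I$ are distinct.
- **(G3)** The matrix $[\,H\ \ g_0\,]$ has rank $d$ at every point of $Z$.

**Lemma 2.2** *Let $m\geq 1$, and assume that all maximal minors of $A$ and of $\left[\begin{smallmatrix}A\\ c^T\end{smallmatrix}\right]$ are nonzero. Then (G1)–(G3) hold for all $b$ outside a proper algebraic subset of $\mathbb R^m$. In particular, almost every problem is generic.*

*Proof.* The hypothesis is the first half of (G1). The second half holds unless $b$ is a combination of $m-1$ columns of $A$.

We have $t_I=b^Ty_I$, where $y_I$ is the dual basic solution. The vector $c-A^Ty_I$ has support exactly $I$, so the $y_I$ are distinct. Hence (G2) holds outside finitely many hyperplanes.

The vectors $g_i$ do not depend on $b$. Let $W$ be the set of solutions $(x,\alpha)\in(\mathbb C\setminus\{0\})^n\times\mathbb C$ of (4), without the condition $Ax=b$. It is a smooth variety, because the vectors $g_i/x_i^2$ span $\mathbb C^d$. Condition (G3) says that $b$ is a regular value of the map $(x,\alpha)\mapsto Ax$ on $W$. By the algebraic form of Sard's theorem, the critical values lie in the zero set of a nonzero polynomial, and such a polynomial does not vanish on all of $\mathbb R^m$. □

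## 3 The complex central path

The first lemma needs no genericity, and will be applied to the competing problem as well. The order of the pole of a vector is the largest order among its components.

**Lemma 3.1** *Consider any problem. Let $x(\tau)\in E$ and $\alpha(\tau)$ be meromorphic near $\tau=0$ and satisfy (1), with no $x_i$ identically zero.*

*i) If $x$ has a pole of order $\rho$, then $t$ has a pole of order $\rho$ and $\alpha$ has a zero of order $\rho$.*

*ii) Assume that $x(0)$ is finite and that $\alpha$ has a pole of order $\rho$. Let $I=\{i;\ x_i(0)=0\}$. Then $\alpha\,(t-t(0))\to|I|$, no $x_i$ has a zero of order larger than $\rho$, and $t$ is constant on $\{z\in E;\ z_I=0\}$.*

*Proof.* i) Write $x=\tau^{-\rho}(h+o(1))$ with $h\neq0$. Then $h\in\mathcal N(A)$, and (1) gives
$$\alpha\,c^Th=\tau^\rho\big(|\operatorname{supp}h|+o(1)\big).$$
Hence $c^Th\ne0$, and both claims follow.

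ii) Using (1) with $h=x(\tau)-x(0)$,
$$\alpha\,(t-t(0))=\sum_i\big(1-x_i(0)/x_i\big)\to|I| .$$
Suppose that $x^{-1}=\tau^{-\sigma}(u+o(1))$ with $u\ne0$ and $\sigma>\rho$. By (1), $u^Th=0$ for all $h\in\mathcal N(A)$, so $u^Tx(\tau)$ is constant. But $u^Tx=\tau^\sigma(|\operatorname{supp}u|+o(1))$, a contradiction.

Finally, let $h\in\mathcal N(A)$ have $h_I=0$. The left side of (1) is bounded and $\alpha$ is not, so $c^Th=0$. □

**The curve of a generic problem.** In the rest of this section $(P)$ is generic. By (G3), $Z$ is a smooth algebraic curve. Adding finitely many points turns it into a compact Riemann surface $C$, not yet known to be connected, on which $\alpha$, $t$ and the $x_i$ are meromorphic.

The next lemma describes the added points. This picture is essentially known [3], and the argument for the reality of $h$ below is classical (see [10]). We give the proof because we need the exact orders.

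**Lemma 3.2** *The points of $C\setminus Z$ are of two kinds.*

*i) For each vertex there is exactly one point with $x=v_I$, which we also call $v_I$. There $\alpha$ has a simple pole, each $x_i$ with $i\in I$ has a simple zero, and $\det H$ has a pole of order $2d$.*

*ii) At each other point, called a point at infinity, $t$ and all the $x_i$ have poles of the same order $\rho$. There $\alpha$ has a zero of order $\rho$, and $\det H$ has a zero of order $2d\rho$.*

*Every connected component of $C$ contains a vertex.*

*Proof.* If $x$ is finite and has no zero component at some point, then $\alpha$ is finite by (4), and the point lies in $Z$. So at an added point either $x$ is finite with a nonempty zero set $I$, or $x$ has a pole.

In the first case $|I|\le d$, and $\alpha g_0-\sum_{i\in I}g_i/x_i$ is bounded. If $|I|<d$, then (G1) makes $1/x_i$ bounded for $i\in I$, which is false. Hence $x=v_I$.

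Near any vertex $v_I$, take $x_I$ as coordinates on $E$. Then (4) becomes $\alpha\lambda_i=1/x_i+\psi_i(x_I)$ for $i\in I$, with $\psi_i$ holomorphic near $0$. So $\mu=1/\alpha$ is small, and
$$\lambda_ix_i=\mu\,(1+x_i\psi_i(x_I)),\qquad i\in I .$$
By the implicit function theorem the solutions form a single disc, with $x_i=\mu/\lambda_i+O(\mu^2)$. In the Cauchy–Binet expansion
$$\det H=\sum_{|J|=d}\det(g_J)^2\prod_{j\in J}x_j^{-2},$$
the term $J=I$ has a pole of order $2d$ and the other terms have poles of lower order. This proves (i).

In the second case let $\rho$ be the order of the pole and $\tau$ a local coordinate. By Lemma 3.1(i), the limit $h=\lim x/t$ exists and satisfies $h\in\mathcal N(A)$ and $c^Th=1$. By (G1), the set $G=\{i;\ h_i=0\}$ has fewer than $d$ elements. Equation (4) gives $\sum_{i\in G}g_i/x_i=O(\tau^\rho)$. By independence, $1/x_i=O(\tau^\rho)$ for $i\in G$, which contradicts $h_i=0$. Hence $G$ is empty.

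The real vector $u=\operatorname{Im}h$ lies in $\mathcal N(A)$ and has $c^Tu=0$. Applying (1) to $u$, multiplying by $t$ and passing to the limit, we get $\sum_i u_i/h_i=0$. The imaginary part of this sum is $-\sum_i u_i^2/|h_i|^2$, so $h$ is real. Therefore $t^2H$ tends to the positive definite matrix $\sum_i g_ig_i^T/h_i^2$. This proves (ii).

On any component $x$ is nonconstant, and so it has a pole. By (ii), $x_1$ has a pole there. It then has a zero, which must be a vertex. □

**Affine functions.** Let $D$ be the divisor of poles of $t$. Every affine function on $E$ has its poles on $C$ bounded by $D$. The converse, which we prove next, is what allows us to recover the space $E$. It could also be derived from the Cohen–Macaulay property proved in [8]. We give a direct proof by residues, of the classical Cayley–Bacharach type.

**Lemma 3.3** *A meromorphic function $f$ on $C$ whose poles are bounded by $D$ is the restriction of a complex affine function on $E$.*

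*Proof.* By (G3), the tangent line to $Z$ at each point is spanned by the vector of signed maximal minors of $[\,H\ \ g_0\,]$. The $\alpha$-component of this vector is $\pm\det H$. Hence the differential
$$\eta=\mathrm d\alpha/\det H$$
is holomorphic on $Z$. By Lemma 3.2, it has order $2d-2$ at each vertex and order $\rho-1-2d\rho$ at a point at infinity.

Let $J$ be a set of $d-1$ indices, and let $k,l,r$ be three other distinct indices, if they exist. Define
$$\omega=\frac{\eta}{x_kx_lx_r\prod_{j\in J}x_j^2}.$$
At a point at infinity $\omega$ has order $2\rho-1$, so $f\omega$ is holomorphic there.

At $v_I$, let $\sigma=|J\setminus I|$. The order of $\omega$ is $2\sigma-|I\cap\{k,l,r\}|$, and
$$|I\cap\{k,l,r\}|\le|I\setminus J|=\sigma+1 .$$
So $\omega$ has exactly three poles, all simple, at $v_{J\cup\{k\}}$, $v_{J\cup\{l\}}$ and $v_{J\cup\{r\}}$. The residues of $f\omega$ add up to zero. Consequently:

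$(*)$ *if $f$ vanishes at two of these three vertices, then it vanishes at the third.*

The $d+1$ vertices $v_I$ with $I\subset\{1,\dots,d+1\}$ are affinely independent, since each of $x_1,\dots,x_{d+1}$ is nonzero at exactly one of them, a different one in each case. After subtracting an affine function, we may assume that $f$ vanishes at these vertices.

Suppose that $f(v_I)=0$ for all $I\subset\{1,\dots,r-1\}$, where $r\ge d+2$. For a set $J\subset\{1,\dots,r-1\}$ of size $d-1$, there are two indices $k,l<r$ outside $J$. Then $(*)$ gives $f(v_{J\cup\{r\}})=0$. By induction, $f$ vanishes at all vertices.

Now each quotient $f/x_j$ is holomorphic on $C$, and hence constant on each component. If $f$ were not identically zero on some component, then all the $x_j$ would be proportional on it. They would all vanish at a vertex of that component, where only $d<n$ of them do. Hence $f=0$. □

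**Lemma 3.4** *The surface $C$ is connected, and its field of meromorphic functions is $\mathbb C(\alpha,t)$.*

*Proof.* Let $C_0$ be a component. It contains a vertex, and we show that it contains all of them.

Assume first that $n\ge d+2$. By Lemma 3.3, the indicator function of $C_0$ is the restriction of an affine function. For $|J|=d-1$, the line $\{x\in E;\ x_J=0\}$ contains at least three vertices. An affine function with values in $\{0,1\}$ at three points of a line is constant on it. Any two vertices are joined by a chain of such lines, so all lie in $C_0$.

Assume now that $n=d+1$. All the $x_j$ have the same number of poles on $C_0$, and hence the same number of zeros. Each $x_j$ vanishes at every vertex but one, and this exception runs through all vertices as $j$ varies. So $C_0$ contains all vertices or none.

Every component contains a vertex, so $C$ is connected.

The poles of $\alpha$ are simple and are the vertices. For large $|\alpha|$, the fiber of $\alpha$ thus has one point near each vertex. By (G2), $t$ separates these points. Hence $t$ generates the function field over $\mathbb C(\alpha)$. □

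The last lemma picks out the variables among all affine functions.

**Lemma 3.5** *A nonzero complex affine function $f$ on $E$ vanishes at no more than $\binom{n-1}{d-1}$ vertices. If equality holds, then $f$ is a multiple of some $x_j$.*

*Proof.* We use only the part of (G1) that concerns $x_1,\dots,x_n$, and argue by induction on $n$. The case $d=1$ is clear. If $n=d+1$, the vertices are affinely independent and any $d$ of them span a hyperplane $x_j=0$, so this case is clear too.

Let $d\ge2$ and $n\ge d+2$. If $f$ is a multiple of $x_n$, there is nothing to prove. Otherwise its restriction to the hyperplane $x_n=0$ is nonzero, and by induction it vanishes at no more than $\binom{n-2}{d-2}$ vertices of that hyperplane. The remaining vertices are those of $x_1,\dots,x_{n-1}$. By induction $f$ vanishes at no more than $\binom{n-2}{d-1}$ of them, with equality only if $f$ is a multiple of some $x_j$. Adding the two bounds gives the result. □

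## 4 The profile determines the problem

**Theorem 4.1** *Let $(P)$ be a generic problem with $n$ variables, and let $(P')$ be any problem with $n'\le n$ variables. If their profiles agree at infinitely many points, then $(P')$ is equivalent to $(P)$. In particular, two generic problems with the same profile are equivalent, whatever their sizes.*

*Proof.* By Lemma 2.1 we can add a constant to the cost of $(P')$ so that $t'(\alpha)=t(\alpha)$. The same lemma gives a constant $\kappa>0$ with
$$\prod_{i=1}^{n'}x'_i=\kappa\prod_{i=1}^nx_i.\tag{5}$$

By Lemma 3.4, restriction to the central path identifies the function field of $C$ with the field generated by the functions $\alpha$ and $t(\alpha)$. The analytic functions $x'_i(\alpha)$ are algebraic. Together with $\alpha$ they generate the function field of a connected compact Riemann surface $C'$, and this field contains $t$. We obtain a surjective holomorphic map $\pi:C'\to C$, of some degree $k$.

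Equation (5) holds on $C'$, and so do the equations $A'x'=b'$ and (1) of $(P')$. We shall locate the zeros and poles of each $x_i'$.

**Poles.** By Lemma 3.1(i), $x'$ is finite wherever $t$ is finite. Let $q\in C'$ lie over a point at infinity, and let $\rho$ be the order of the pole of $t$ at $q$. Each $x_i'$ has a pole of order at most $\rho$, while the right side of (5) has a pole of order $n\rho$. Since $n'\le n$, we conclude that $n'=n$ and that each $x_i'$ has a pole of order exactly $\rho$.

**Zeros.** By (5), no $x_i'$ vanishes at a point over $Z$. Let $q$ lie over a vertex $v$, with ramification index $\rho$, and let $I'(q)=\{i;\ x'_i(q)=0\}$. The function $\alpha$ has a pole of order $\rho$ at $q$.

Apply Lemma 3.1(ii) to both problems. The limit of $\alpha\,(t-t(v))$ is $d$ for $(P)$ and $|I'(q)|$ for $(P')$, so $|I'(q)|=d$. The orders of these $d$ zeros are at most $\rho$, and by (5) their sum is $d\rho$. Hence each has order $\rho$.

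By the last claim of Lemma 3.1(ii), the set $I'(q)$ determines the value $t(q)$. By (G2), points over different vertices therefore have different sets $I'(q)$. But there are $\binom nd$ vertices and only $\binom nd$ possible sets. So $I'(q)$ depends only on $v$, and $v\mapsto I'(v)$ is a bijection from the vertices onto the sets of $d$ indices.

Let $S_i$ be the sum of the vertices $v$ with $i\in I'(v)$. It has $\binom{n-1}{d-1}$ terms, and $S_1,\dots,S_n$ are distinct. We have shown that
$$\operatorname{div}(x'_i)=\pi^*(S_i-D).\tag{6}$$

**Descent to $C$.** The norm of $x'_i$ is a function on $C$ with divisor $k(S_i-D)$. By (6), its pullback is a constant multiple of $(x_i')^k$. Hence $|x'_i|$ is constant on each fiber of $\pi$.

Let $q_1$ and $q_2$ lie over the same point of $Z$. The vector $h=x'(q_2)-x'(q_1)$ belongs to $\mathcal N(A')$, and $c'^Th=0$ because $t(q_1)=t(q_2)$. Equation (1) at $q_1$ gives
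$$\sum_{i=1}^n\frac{x'_i(q_2)}{x'_i(q_1)}=n .$$
The $n$ terms have modulus one, so all are equal to one. Thus $x'_i$ is constant on these fibers, and is a meromorphic function on $C$. Its divisor there is $S_i-D$.

**The variables.** By Lemma 3.3, $x_i'$ is the restriction of an affine function on $E$. It vanishes at $\binom{n-1}{d-1}$ vertices, so by Lemma 3.5 it is a multiple of some $x_j$. Different indices $i$ give different indices $j$, because the $S_i$ are distinct. The multipliers are positive, because both central paths are positive. Hence
$$x'(\alpha)=Tx(\alpha),$$
where $T$ is a permutation matrix times a positive diagonal matrix.

**The constraints and the cost.** An affine function that vanishes on the central path of $(P)$ vanishes on $C$. It then vanishes at all vertices, and so on $E$. Hence $T(E)\subset E'$, and $c'^TTx-c^Tx$ is constant on $E$.

It remains to show that $\mathcal N(A')\subset T\mathcal N(A)$. Let $h\in\mathcal N(A')$ and $I=\{1,\dots,d\}$. Subtract from $T^{-1}h$ the vector of $\mathcal N(A)$ that agrees with it on $I$, and call the result $u$. By (1) for both problems, there is a constant $\gamma$ such that
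$$\sum_{j>d}\frac{u_j}{x_j}=\gamma\alpha\qquad\text{on } C .$$
At $v_I$ the left side is finite and $\alpha$ has a pole, so $\gamma=0$. For $j>d$, consider the vertex with index set $\{2,\dots,d\}\cup\{j\}$. Only the term $u_j/x_j$ can have a pole there, so $u_j=0$. Hence $u=0$, and $T(E)=E'$. □

The proof also describes the reconstruction. The profile gives $t(\alpha)$, and the Riemann surface of this function is $C$. The functions on $C$ with poles bounded by those of $t$ are the affine functions on $E$. The poles of $\alpha$ are the basic solutions, and the variables are the nonzero affine functions that vanish at the largest number of them. This procedure is exact, and we make no claim about its numerical stability.

## 5 The short step algorithm

We consider two versions of the primal method, on problems whose cost is not constant.

The version with *exact centering* keeps $x^k=x(\alpha^k)$ and chooses $\alpha^{k+1}>\alpha^k$ with $\delta(x^k,\alpha^{k+1})=\beta$. By (2),
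$$\alpha^{k+1}=\alpha^k\big(1+\beta/\phi(\alpha^k)\big).\tag{7}$$

The *usual* version [6, Algorithm 4.1] chooses $\alpha^{k+1}$ by the same rule, but takes only one Newton step in each iteration. It maintains $\delta(x^k,\alpha^k)\le\beta^2$.

**Theorem 5.1** *Let $(P)$ be generic, let $(P')$ have no more variables than $(P)$, and fix $\alpha^0>0$. Each of the following conditions implies that the problems are equivalent.*

*i) For one value of $\beta$, the algorithm with exact centering generates the same sequence $(\alpha^k)$ on both problems.*

*ii) For each $\beta$ in a sequence that tends to zero, the usual algorithm generates the same sequence $(\alpha^k)$ on both problems.*

*Proof.* In case (i), the profiles agree at all the points $\alpha^k$ by (7), and Theorem 4.1 applies.

In case (ii), let $r_k=\|P_{AX^k}X^kc\|$. From $\delta(x^k,\alpha^k)\le\beta^2$ and $\delta(x^k,\alpha^{k+1})=\beta$, the triangle inequality gives
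$$\big|(\alpha^{k+1}-\alpha^k)\,r_k-\beta\big|\le\beta^2 .$$
We use two facts from [6], neither of which needs a bounded feasible set. By Lemma 3.1 there, $\|x^k/x(\alpha^k)-e\|=O(\beta^2)$. By Lemma 2.3 there, a relative change of at most $\varepsilon<1$ in each component of $x$ changes $\|P_{AX}Xc\|$ by a factor in $[1-\varepsilon,1+\varepsilon]$. Hence $r_k=(1+O(\beta^2))\,\phi(\alpha^k)/\alpha^k$, and
$$\alpha^{k+1}/\alpha^k-1=(1+O(\beta))\,\beta/\phi(\alpha^k),$$
with absolute constants.

The same holds for $(P')$, so $\phi'(\alpha^k)=(1+O(\beta))\,\phi(\alpha^k)$. The function $\phi$ is continuous, positive and at most $\sqrt n$. So $\alpha^k\to\infty$, and the points $\alpha^k$ become dense in $[\alpha^0,\infty)$ as $\beta\to0$. Hence $\phi'=\phi$ on that interval, and Theorem 4.1 applies. □

**Finitely many steps.** For a subspace $L\subset\mathbb R^n$ of dimension $d$, consider
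$$(P_L)\qquad\text{minimize } e^Tx\quad\text{subject to } x\in e+L,\ x\ge0 .$$
This problem has interior points, and $x(1)=e$. Every problem is equivalent to some $(P_L)$: scale $x(1)$ to $e$ and use (1). An equivalence between two such problems fixes $e$, so it is a permutation.

Up to finitely many choices, the problems of a given size are thus parametrized by a Grassmannian of dimension $m(n-m)$. The profile $\phi_L(\alpha)$ is semialgebraic in $(L,\alpha)$. The next proof uses a dimension count familiar from parameter identification, as in Sontag [9].

**Theorem 5.2** *Let $(P)$ be generic, with $m$ equations and $n$ variables.*

*i) Let $k=m(n-m)+1$. For almost every $(\alpha_1,\dots,\alpha_k)\in\mathbb R^k_{++}$, every problem of the same size whose profile agrees with that of $(P)$ at these $k$ points is equivalent to $(P)$.*

*ii) With $k=\lfloor n^2/4\rfloor+1$, the same holds among all problems with at most $n$ variables.*

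*iii) Let $k<m(n-m)$, and fix any $\alpha_1,\dots,\alpha_k$. For almost every $L$ of dimension $n-m$, infinitely many inequivalent problems of the same size share the values $\phi_L(\alpha_1),\dots,\phi_L(\alpha_k)$.*

*Proof.* Consider the semialgebraic set of tuples $(L,\alpha_1,\dots,\alpha_k)$ such that $\phi_L\not\equiv\phi$ and $\phi_L(\alpha_j)=\phi(\alpha_j)$ for all $j$. By Lemma 2.1, its fiber over each $L$ is finite. Its dimension is therefore at most $m(n-m)<k$, and its projection to $\mathbb R^k$ has measure zero. Outside this projection, agreement at the $k$ points forces $\phi_L\equiv\phi$, and Theorem 4.1 gives (i).

For (ii), repeat the argument for each of the finitely many sizes. All the Grassmannians involved have dimension at most $\lfloor n^2/4\rfloor$.

For (iii), consider the map $L\mapsto(\phi_L(\alpha_1),\dots,\phi_L(\alpha_k))$. The union of its finite fibers is semialgebraic and has dimension at most $k<m(n-m)$. So almost every $L$ lies in an infinite fiber, while each equivalence class contains only finitely many subspaces. □

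## 6 Problems with the same profile

The bound on the number of variables in Theorem 4.1 is needed. If we append two variables with zero cost and the equation $x_{n+1}+x_{n+2}=1$, the profile does not change.

It is less obvious that ordinary nondegeneracy, expressed by (G1), cannot replace genericity.

**Lemma 6.1** *There are two problems with $n=5$ and $m=3$ that satisfy (G1) and have the same profile, one on a triangle and the other on a quadrilateral.*

*Proof.* In the plane with coordinates $(t,w)$, let
$$\ell_j=\cos\theta_j+t\sin\theta_j-w,\qquad \theta_j=2\pi j/5,\quad j=-2,\dots,2 .$$
Both problems minimize $t$, and their variables are $x_j=\pm\ell_j$. Condition (G1) holds because the numbers $\sin\theta_j$ are distinct and no three points of a circle are collinear.

In the first problem take the sign $+$ only for $j=0$. The feasible set is the triangle
$$\cos\theta_1+|t|\sin\theta_1\le w\le1 .$$
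In the second take the sign $+$ only for $|j|\le1$. The feasible set is the quadrilateral
$$\cos\theta_2+|t|\sin\theta_2\le w\le\cos\theta_1-|t|\sin\theta_1 .$$
In both sets the cost ranges over $|t|\le\tan(\pi/5)$.

Write $t=\tan\varphi$ and $R=1/\cos\varphi$, so that $\ell_j=R\,(\cos(\varphi-\theta_j)-w/R)$. With the Chebyshev polynomial $T_5$, both problems have
$$\prod_jx_j=\frac{R^5}{16}\,\big(\cos5\varphi-T_5(w/R)\big).$$
The polynomial $T_5$ has critical points at $\cos(\pi/5)$ and $\cos(3\pi/5)$, with the value $-1$ at both. Consider the two arcs
$$w=R\cos(\pi/5),\qquad w=R\cos(3\pi/5),\qquad |\varphi|<\pi/5 .$$
On both arcs the product equals $R^5(1+\cos5\varphi)/16>0$, and its derivative with respect to $w$ vanishes. At $\varphi=0$ the first arc is inside the triangle and the second is inside the quadrilateral. They remain inside, because the product does not vanish.

By convexity, each arc therefore minimizes the barrier function on every line of constant cost. The minimum is the same function of $t$ in both problems. Hence $t(\alpha)$ is the same, and by (3) so is the profile. □

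In this example each basic cost occurs twice, so (G2) fails. We do not know whether (G1) and (G2) suffice without (G3).

Two other questions remain open. Our proof uses the general position of $A$, and so it does not cover structured matrices such as those of network flow problems. Also, the iterates of the usual algorithm lie off the central path, and we have not shown that a single run of it, with a fixed $\beta$, determines a generic problem.

## References

[1] D. A. Bayer and J. C. Lagarias, *The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories*, Transactions of the American Mathematical Society, 314 (1989), pp. 527–581.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. A. De Loera, B. Sturmfels and C. Vinzant, *The central curve in linear programming*, Foundations of Computational Mathematics, 12 (2012), pp. 509–540.

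[4] I. Dolgachev and M. Kapranov, *Arrangements of hyperplanes and vector bundles on $\mathbb P^n$*, Duke Mathematical Journal, 71 (1993), pp. 633–664.

[5] O. Forster, *Lectures on Riemann Surfaces*, Springer, New York, 1981.

[6] C. C. Gonzaga and M. Cardia, *Properties of the central points in linear programming problems*, Numerical Algorithms, 35 (2004), pp. 185–204.

[7] M. Kac, *Can one hear the shape of a drum?*, American Mathematical Monthly, 73 (1966), pp. 1–23.

[8] N. Proudfoot and D. Speyer, *A broken circuit ring*, Beiträge zur Algebra und Geometrie, 47 (2006), pp. 161–166.

[9] E. D. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, Journal of Nonlinear Science, 12 (2002), pp. 553–583.

[10] A. Varchenko, *Critical points of the product of powers of linear functions and families of bases of singular vectors*, Compositio Mathematica, 97 (1995), pp. 385–401.
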